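\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Beyond averaging: fast switching limits of discounted LQ problems
for mean-field switching diffusions}
\author{Claude}
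\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies infinite horizon discounted linear-quadratic (LQ) problems with
positive definite weights for mean-field switching diffusions whose Markov chain has
two time scales, in the ratio $\e$. No stability condition is imposed. We show that
averaging can give the wrong range of discount factors, and we identify the correct
one for large classes of systems. The mean-field problem reduces to ordinary switching
diffusions. For each of these, a linear matrix inequality free of $\e$ defines a
threshold $r_*$, which can lie strictly below the critical discount factor $\bar r$
of the averaged problem. For arbitrary coefficients, the optimal cost stays bounded
as $\e\to0$ if and only if $r>\bar r$, whereas the discounted energy of the state and
of its diffusion coefficient can be kept bounded if and only if $r>r_*$. For generic
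drift, the cost has exact order $\e^{-2}$ between the two thresholds. The true
critical discount factor converges to $r_*$ for generic drift and noise when there
are no more inputs than Brownian motions. It does so for generic drift and arbitrary
noise under a splitting condition on the inputs, which always holds for fast classes
of two states. Genericity cannot be dropped: we give systems without Brownian noise
for which the limit is the critical discount factor of a diffusion with
control-dependent noise. Explicit examples illustrate the results.
\end{abstract}

\section{Introduction}

Linear-quadratic (LQ for short) control with Markovian jumps is a classical part of
stochastic control. On an infinite horizon, its solution is given by coupled algebraic
Riccati equations (AREs for short), provided the system can be stabilized in mean
square; see Ji and Chizeck \cite{JC}. The link with linear matrix inequalities (LMIs
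for short) was developed by Ait Rami and Zhou \cite{AZ} and Li et al.\ \cite{LZA}.
Discounting relaxes the stability requirement: the cost is finite exactly when the
discount factor exceeds a \emph{critical} value. Recent work on optimal stabilization
rates for a fixed system includes Jia et al.\ \cite{JNW} and L\"u and Wang \cite{LW}.

When a Markov chain acts as common noise for a large population, the limiting state
equation contains the conditional mean of the state; see Nguyen et al.\ \cite{NYH}.
Ding et al.\ \cite{DLLX} studied the discounted LQ problem for this equation under a
dissipativity condition in each regime, and Mei et al.\ \cite{MWY} studied the
undiscounted problem under stabilizability. Ding et al.\ close by proposing that a
chain with \emph{two time scales} be treated by singular perturbation, so as to reduce
the size of the AREs.

The standard reduction is \emph{averaging}: each class of rapidly communicating
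regimes is replaced by a single regime; see Yin and Zhang \cite{YZ}. It was justified
for finite horizon LQ problems by Zhang and Yin \cite{ZY} and Liu et al.\ \cite{LYZ},
and applied to $H_\infty$ control on both horizons by Pan and Ba\c{s}ar \cite{PB}. The
familiar infinite horizon argument passes from stability of the averaged system to
stability under fast switching; see also Lawley et al.\ \cite{LMR}. It gives no
information when the averaged system is not stabilizable. To our knowledge, the limit
of the admissible range of discount factors has not been determined.

This paper addresses that question. The answer differs from the averaged one because
a controller with gain of order $\e^{-1}$ can make part of the \emph{state} follow the
fast chain. The main contributions are the following.
\begin{itemize}
\item We introduce a threshold $r_*\le\bar r$ by adding one linear constraint to the
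averaged LMI. For \emph{arbitrary} coefficients and positive definite weights, the
cost is bounded exactly when $r>\bar r$, and the energy of the state and of its
diffusion coefficient can be kept bounded exactly when $r>r_*$
(Theorem~\ref{thm:three}). Under a regularity condition, we also find the leading term
of the cost at all but finitely many $r$ between the two thresholds
(Theorem~\ref{thm:regular}).
\item We prove that the critical discount factor converges to $r_*$ for \emph{generic}
coefficients, if either there are no more inputs than Brownian motions or the inputs
satisfy a splitting condition (Theorem~\ref{thm:generic}). The chain is arbitrary.
This is the main result, and Corollary~\ref{cor:mf} transfers it to the mean-field
problem. When regimes share an actuator, $r_*<\bar r$ can hold on an open dense set of
drift and noise coefficients. Unlike $\bar r$, the number $r_*$ is not determined by
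the invariant laws of the fast chain.
\item We show that \emph{exceptional} coefficients can have a third kind of limit. For
a class of systems without Brownian noise, it is the critical discount factor of an
effective diffusion (Theorem~\ref{thm:diffusion}). Every controllable single-input
system with purely control-dependent scalar noise occurs in this way
(Corollary~\ref{cor:universal}).
\end{itemize}

Several tools are borrowed. Correctors are the perturbed test functions of Blankenship
and Papanicolaou \cite{BP}. Treating a directly actuated state as a control goes back
to Goh \cite{Goh}. That fast controlled variables can enlarge a reduced problem is
known in deterministic singular perturbation theory; see Gaitsgory \cite{Ga}. The
rescaling in Section~\ref{sec:diff} is of the kind used by Pinsky and Wihstutz
\cite{PW}. The main difficulty here is the lower bound on the critical discount factor,
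which must exclude controls and states of every order in $\e^{-1}$.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:fixed} treats a
fixed $\e$. Section~\ref{sec:formal} derives the limit inequalities.
Section~\ref{sec:ARE} gives the asymptotics of the AREs, and Section~\ref{sec:generic}
proves the main result. Section~\ref{sec:diff} deals with exceptional coefficients.
Examples and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\section{Problem formulation}\label{sec:form}

We identify a symmetric matrix $H$ with the quadratic form $H(x)=\ip{Hx}{x}$.
Inequalities between tuples of forms hold componentwise. The letter $K$ denotes a
positive constant independent of $\e$.

Let $\alpha$ be a Markov chain on $\M=\{1,\dots,M\}$ with generator
\[
\e^{-1}\Lambda+\Gamma,\qquad 0<\e<1,
\]
where $\Lambda=(\lambda_{ij})$ and $\Gamma=(\gamma_{ij})$ are generators. Throughout,
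$\Lambda$ is block diagonal, and its blocks are irreducible on the \emph{classes}
$\M_c$ of a partition of $\M$. Let $(\nu_i)_{i\in\M_c}$ be the invariant law of block
$c$. For a tuple $g=(g_i)$, put $(\Lambda g)_i=\sum_j\lambda_{ij}g_j$, and let
$\bar g=\sum_{i\in\M_c}\nu_ig_i$ be its average over the class under consideration.

The mean-field state equation and cost functional of \cite{DLLX} are
\begin{equation}\label{mf}
\begin{aligned}
dX&=(A_\alpha X+\widehat A_\alpha\widehat X+B_\alpha u)\,dt
+(C_\alpha X+\widehat C_\alpha\widehat X+D_\alpha u)\,dW,\\
J&=\frac12E\int_0^\infty e^{-rt}
\big[Q_\alpha(X)+\widehat Q_\alpha(\widehat X)+R_\alpha(u)\big]dt .
\end{aligned}
\end{equation}
Here $X\in\R^n$, $u\in\R^k$, $\widehat X(t)=E[X(t)|\mathcal F^\alpha_t]$, and $W$ is a
scalar Brownian motion independent of $\alpha$. The initial state is square integrable
and independent of $(W,\alpha)$. We assume
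\[
Q_i>0,\qquad Q_i+\widehat Q_i>0,\qquad R_i>0,\qquad i\in\M .
\]

Proposition~\ref{prop:mf} will reduce \eqref{mf} to systems of the form
\begin{equation}\label{sys}
dX=(A_\alpha X+B_\alpha u)\,dt+\sum_{l=1}^d(C^l_\alpha X+D^l_\alpha u)\,dW^l,
\qquad X(0)=x,\quad\alpha(0)=i,
\end{equation}
with independent Brownian motions $W^l$ and cost
$\frac12E\int_0^\infty e^{-rt}f_\alpha(X,u)\,dt$, where $f_i(x,u)=Q_i(x)+R_i(u)$.
We therefore work mostly with \eqref{sys}.

We allow any $r\in\R$. A progressively measurable control is \emph{admissible} if
$E\int_0^\infty e^{-rt}(|X|^2+|u|^2)dt<\infty$. A system is \emph{$r$-stabilizable} if
every initial state and regime has an admissible control. Its \emph{critical discount
factor} is
\[
r_\e=\inf\{r:\text{the system is $r$-stabilizable}\}\in[-\infty,\infty).
\]

The directions in which the control acts without creating noise play a central role.
Put
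\[
U_i=\bigcap_l\ker D_i^l,\qquad F_i=B_iU_i,\qquad
F^c=\sum_{i\in\M_c}F_i,\qquad \Z_i=\R^n\times U_i^\perp .
\]
In regime $i$ we write $u=u'+u''$ with $u'\in U_i^\perp$ and $u''\in U_i$. If $D=0$,
then $F_i$ is the range of $B_i$ and $\Z_i=\R^n$.

\section{Stabilizability at a fixed switching speed}\label{sec:fixed}

For $\zeta=(x,u)$, let $a_i\zeta=A_ix+B_iu$ and $\sigma_i^l\zeta=C_i^lx+D_i^lu$. For a
tuple $H$ of symmetric matrices, define the quadratic forms
\begin{align*}
\G_r[H]_i(\zeta)&=2\ip{H_ix}{a_i\zeta}+\sum_lH_i(\sigma_i^l\zeta)
+\sum_j\gamma_{ij}H_j(x)-rH_i(x),\\
\LL_r^\e[H]_i(\zeta)&=\G_r[H]_i(\zeta)+\e^{-1}(\Lambda H)_i(x).
\end{align*}
An \emph{obstruction} at level $r$ is a nonzero $H\ge0$ with $\LL_r^\e[H]\ge0$. The next
lemma collects standard facts; see \cite{AZ,LZA,DMS}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Suppose that $H$ vanishes outside $\M'\subset\M$, that
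$\LL_r^\e[H]_i\ge0$ for $i\in\M'$, and that some $H_i$ has a positive eigenvalue. Then
\eqref{sys} is not $r$-stabilizable.
\item[(b)] The system is $r$-stabilizable if and only if it has no obstruction at level
$r$. This is also equivalent to the existence of $H>0$ and gains $\Theta_i$ such that
the forms $\LL_r^\e[H]_i(x,\Theta_ix)$ are negative definite.
\item[(c)] In that case the optimal cost is $\frac12P_i^\e(x)$, where $P^\e>0$ is the
stabilizing solution of the AREs, and $P^\e$ is the greatest solution of
$\LL_r^\e[H]+f\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ vanish outside $\M'$, and let $\tau$ be the exit time from $\M'$. For an
admissible control, $\liminf_{T\to\infty}Ee^{-rT}|X(T)|^2=0$. It\^o's formula therefore
gives
\begin{equation}\label{ito}
H_i(x)=-E\int_0^\tau e^{-rt}\LL_r^\e[H]_\alpha(X,u)\,dt .
\end{equation}
This proves (a), and hence the necessity of the first condition in (b).

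Suppose there is no obstruction, and let $\LL^*$ be the adjoint of $\LL_r^\e$. The
image under $\LL^*$ of the positive semidefinite cone meets the negative definite
cone, since a separating functional would be an obstruction. So $\LL^*Z<0$ for some
$Z>0$. Put $\Theta_i=Z_i^{ux}(Z_i^{xx})^{-1}$. As
$Z_i^{uu}\ge\Theta_iZ_i^{xx}\Theta_i^\top$, the tuple $Z^{xx}$ satisfies the strict
Lyapunov inequality for the discounted second moments of the closed loop. These
moments thus decay exponentially, which is equivalent to the last condition in (b).

For the Riccati representation in (c), see \cite{LZA,DMS}. The AREs say that
$\min_u(\LL_r^\e[P^\e]+f)=0$. Identity \eqref{ito} with $\M'=\M$ shows that every
solution of the inequality is at most $P^\e$.
\end{proof}

By compactness, an obstruction exists at level $r_\e$ whenever $r_\e$ is finite.

We now return to \eqref{mf}. Let $\Sigma^1$ and $\Sigma^2$ be the systems \eqref{sys}
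with coefficients $(A,B,C,D)$ and $(A+\widehat A,B,0,0)$, respectively. Let
$\Sigma^{12}$ be their cascade
\begin{align*}
dX^1&=(A_\alpha X^1+B_\alpha u^1)dt+(C_\alpha X^1+D_\alpha u^1)dW^1
+((C+\widehat C)_\alpha X^2+D_\alpha u^2)dW^2,\\
dX^2&=((A+\widehat A)_\alpha X^2+B_\alpha u^2)dt,
\end{align*}
with weights $\diag(Q,Q+\widehat Q)$ and $\diag(R,R)$.

\begin{proposition}\label{prop:mf}
The mean-field system is $r$-stabilizable if and only if $\Sigma^{12}$ is, and this
holds if and only if both $\Sigma^1$ and $\Sigma^2$ are. The Riccati solution of
$\Sigma^{12}$ is then block diagonal, $\diag(P^\e,\widetilde P^\e)$, and the optimal
cost of \eqref{mf} is
\[
\tfrac12E\,P_i^\e\big(X(0)-EX(0)\big)+\tfrac12\widetilde P_i^\e\big(EX(0)\big).
\]
\end{proposition}

\begin{proof}
As in \cite{DLLX,MWY}, the pair $(X-\widehat X,\widehat X)$ solves the cascade with
controls $(u-\widehat u,\widehat u)$ and $W^1=W^2=W$. Products of a conditionally
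centered variable and an $\mathcal F_t^\alpha$-measurable one have mean zero. Hence,
for block diagonal $H$, this pair satisfies the identity \eqref{ito} of $\Sigma^{12}$,
with an expectation on the left.

An obstruction for $\Sigma^1$ or $\Sigma^2$, padded with zeros, is an obstruction for
$\Sigma^{12}$. By \eqref{ito}, it also rules out stabilizability of \eqref{mf}.
Conversely, let $H^1,H^2$ be Lyapunov tuples for the two systems as in
Lemma~\ref{lem:basic}(b). Then $\diag(\delta H^1,H^2)$ is one for $\Sigma^{12}$ when
$\delta$ is small. The greatest solution in Lemma~\ref{lem:basic}(c) is invariant under
$(x^1,u^1)\mapsto-(x^1,u^1)$, so it is block diagonal. Identity \eqref{ito} bounds the
mean-field cost below by the stated value. Under the Riccati feedback, It\^o's formula
bounds the cost on each $[0,T]$ above by that value.
\end{proof}

\section{Derivation of the limit inequalities}\label{sec:formal}

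The usual ansatz for an obstruction is $P+\e H$, with $P$ constant on classes. It gives
\[
\LL_r^\e[P+\e H]=\G_r[P]+\Lambda H+\e\,\G_r[H],
\]
and averaging discards the last term. That term, however, contains
$2\e\ip{H_ix}{B_iu''}$, which is linear in the unbounded variable $u''$. It can be
discarded only if $H_iF_i=0$. This suggests the spaces
\[
\HH=\{H:H_iF_i=0\text{ for all }i\},\qquad \PP=\{P\in\HH:\Lambda P=0\}.
\]
Thus $P\in\PP$ is constant on each class $\M_c$ and vanishes there on $F^c$. For
$H\in\HH$, the form $\G_r[H]_i$ does not depend on $u''$.

\begin{definition}
A \emph{weak certificate} at level $r$ is a pair $(P,H)$ of tuples of symmetric
matrices such that
\begin{equation}\label{cert}
P\in\PP,\qquad P\ge0,\qquad P\ne0,\qquad \G_r[P]+\Lambda H\ge0 .
\end{equation}
It is \emph{strong} if $H\in\HH$. The suprema of the levels of weak and of strong
certificates are denoted by $\bar r$ and $r_*$, respectively, with
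$\sup\emptyset=-\infty$.
\end{definition}

We use two facts about the fast generator.
\begin{enumerate}
\item[(F1)] A tuple has the form $\Lambda H$ if and only if all its class averages
vanish.
\item[(F2)] Consequently, a lower bound on the tuple $\Lambda H$ implies a bound on its
norm.
\end{enumerate}

The \emph{averaged system} has the classes as its regimes, with transition rates
$\sum_{i\in\M_c}\sum_{j\in\M_{c'}}\nu_i\gamma_{ij}$. In class $c$ its control is
$(u_i)_{i\in\M_c}$, its running cost is $\sum_i\nu_if_i(x,u_i)$, and
\[
dX=\sum_{i\in\M_c}\nu_ia_i(X,u_i)\,dt
+\sum_{i\in\M_c}\sum_l\sqrt{\nu_i}\,\sigma_i^l(X,u_i)\,dW^{i,l}.
\]

\begin{lemma}\label{lem:avg}
We have $r_*\le\bar r<\infty$. Weak certificates exist exactly at the levels
$r\le\bar r$, and strong ones exactly at the levels $r\le r_*$. The number $\bar r$ is
the critical discount factor of the averaged system. For $r>\bar r$, its Riccati
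solution $\bar P$ is the greatest $P$ such that $\Lambda P=0$ and
$\G_r[P]+\Lambda G+f\ge0$ for some $G$.
\end{lemma}

\begin{proof}
A certificate remains one at every lower level. Normalize $|P|=1$. Averaging the trace
of \eqref{cert} at $u=0$ bounds the level from above. On bounded sets of levels,
$\Lambda H$ is bounded by (F2) and lies in a fixed linear space. Hence finite suprema
are attained.

Let $g_i(x,u)$ be quadratic forms. Then $\sum_{i\in\M_c}\nu_ig_i(x,u_i)\ge0$ for all
$c$, $x$ and $(u_i)$ if and only if $g+\Lambda G\ge0$ for some $G$. For the nontrivial
direction, $h_i(x)=\inf_ug_i(x,u)$ is a finite quadratic form with $\bar h\ge0$, and
we solve $\Lambda G=\bar h-h$. The remaining assertions now follow from
Lemma~\ref{lem:basic} for the averaged system. Note that $\G_r[P]+\Lambda G\ge0$ forces
$P_iF_i=0$, because the form is affine in $u''$.
\end{proof}

For $P\in\PP$ with $P\ge0$, let $\M_P=\{i:P_i\neq0\}$, a union of classes, and put
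\begin{equation}\label{w}
w_i(\zeta)=P_i(x)+\sum_lP_i(\sigma_i^l\zeta)+\sum_{j\ne i}\gamma_{ij}P_j(x).
\end{equation}
Lowering the level of a certificate creates slack in all of these terms.

\begin{lemma}\label{lem:slack}
Let $(P,H)$ be a weak certificate at level $r_1$, and let $r<r_1$. Then
$\G_r[P]+\Lambda H^1\ge\eta w$ for some $H^1$ and $\eta>0$. If $H\in\HH$, one can take
$H^1\in\HH$.
\end{lemma}

\begin{proof}
In each class, let $\pi$ be the orthogonal projection onto the range of $P_i$. Write
$\zeta=\zeta^1+\zeta^0$ with $\zeta^1=(\pi x,0)$. Then
\[
\G_{r_1}[P]_i(\zeta)=g_i(\zeta^1)+\beta_i(\zeta^1,\zeta^0)+w_i(\zeta^0),
\]
where $g_i$ is quadratic and $\beta_i$ is bilinear. For $0<s<1$, let
$T=s^{-1}\pi+s(I-\pi)$ and $H_i^1=TH_iT$. Note that $TF_i=F_i$. Evaluating
\eqref{cert} at $s^{-1}\zeta^1+s\zeta^0$ gives
\[
(\G_r[P]+\Lambda H^1)_i(\zeta)\ge
(r_1-r)P_i(x)-(s^{-2}-1)g_i(\zeta^1)+(1-s^2)w_i(\zeta^0).
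\]
For $s$ close to $1$, the right side dominates a positive multiple of
$|\pi x|^2+w_i(\zeta^0)$, and hence of $w_i(\zeta)$.
\end{proof}

\section{Asymptotics of the algebraic Riccati equations}\label{sec:ARE}

Let $V_\e(r)$ be the supremum of the optimal cost of \eqref{sys} over $i\in\M$ and
$|x|=1$. Let $\mathcal E_\e(r)$ be the corresponding supremum of
\[
\inf_{u\text{ admissible}}E\int_0^\infty e^{-rt}
\Big(|X|^2+\sum_l|\sigma^l_\alpha(X,u)|^2\Big)dt .
\]
The integrand is comparable to $|X|^2+|u'|^2$. Both quantities are infinite when the
system is not $r$-stabilizable.

\begin{theorem}\label{thm:three}
For arbitrary coefficients and fixed $r$, the following hold for all small $\e$.
\begin{enumerate}
\item[(a)] If $r>\bar r$, then $P^\e=\bar P+O(\e)$. If $r\le\bar r$, then
$V_\e(r)\ge(K\e)^{-1}$.
\item[(b)] If $r>r_*$, then the system is $r$-stabilizable, $\mathcal E_\e(r)\le K$ and
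$V_\e(r)\le K\e^{-2}$. If $r\le r_*$, then $\mathcal E_\e(r)\ge(K\e)^{-1}$.
\end{enumerate}
In particular, $\limsup_{\e\to0}r_\e\le r_*$.
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} Let $H^\e$ be bounded, with
$\LL_r^\e[H^\e]\ge-K(|x|^2+|u|^2)$. Taking $u=0$ and using (F2), we get
$\Lambda H^\e=O(\e)$. Hence
\begin{equation}\label{dec}
H^\e=\Pi^\e+\e G^\e,\qquad \Lambda\Pi^\e=0,\qquad \Pi^\e,G^\e\text{ bounded}.
\end{equation}
Put $f^\e=|x|^2+|u'|^2+\e^2|u''|^2$. Suppose moreover that
$\LL_r^\e[H^\e]\ge-Kf^\e$. The choice $u=v/\e$ with $v\in U_i$ then shows that
$H_i^\e B_i=O(\e)$ on $U_i$. Since $\PP$ is the kernel of the linear map
$H\mapsto(\Lambda H,(H_iB_i|_{U_i})_i)$, we can take $\Pi^\e\in\PP$ in \eqref{dec}.
Finally, for $\Pi\in\PP$, $\zeta=(x,u')\in\Z_i$ and $v\in U_i$,
\begin{equation}\label{key}
\LL_r^\e[\Pi+\e G]_i(x,u'+v/\e)
=(\G_r[\Pi]+\Lambda G)_i(\zeta)+2\ip{G_ix}{B_iv}+\e\,\G_r[G]_i(\zeta).
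\end{equation}

\emph{Step 2: the case $r>r_*$.} We claim that for small $\e$ the system is
$r$-stabilizable, and that its Riccati solution for the weight $f^\e$ is bounded.
Otherwise, along a sequence $\e\to0$, normalize either an obstruction or that solution.
This gives $H^\e\ge0$ with $|H^\e|=1$ and $\LL_r^\e[H^\e]\ge-o(1)f^\e$. By Step 1, a
subsequence of $(\Pi^\e,G^\e)$ converges to a pair $(P,G)$ with $P\in\PP$, $P\ge0$,
$|P|=1$ and
\[
(\G_r[P]+\Lambda G)_i(\zeta)+2\ip{G_ix}{B_iv}\ge0,\qquad \zeta\in\Z_i,\ v\in U_i .
\]
Since $v$ is arbitrary, $G\in\HH$. This is a strong certificate at level $r$, a
contradiction. The claim gives the bound on $\mathcal E_\e$. It also gives the bound on
$V_\e$, because $f\le K\e^{-2}f^\e$.

\emph{Step 3: the case $r>\bar r$.} The solution $P^\e$ exists by Step 2. It is bounded,
since otherwise normalization and \eqref{dec} would give a weak certificate. Applying
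\eqref{dec} to $P^\e$ yields $\G_r[\Pi^\e]+\Lambda G^\e+(1+K\e)f\ge0$. Hence
$\Pi^\e\le(1+K\e)\bar P$ by Lemma~\ref{lem:avg}. Conversely, with $G$ attached to
$\bar P$ as in that lemma, $\LL_r^\e[\bar P+\e G]+(1+K\e)f\ge0$. Hence
$\bar P+\e G\le(1+K\e)P^\e$.

\emph{Step 4: the lower bounds.} A weak certificate at level $r$ satisfies
$\LL_r^\e[P+\e H]\ge-K\e(|x|^2+|u|^2)$. For a strong one, $|u|$ can be replaced by
$|u'|$. Apply \eqref{ito} with $\M'=\M$ at a point where $P_i(x)>0$.
\end{proof}

To prove that the cost is infinite below $r_*$, the error in Step 4 must be absorbed.
This is possible under a rank condition. With $w$ as in \eqref{w}, let
\[
S_i=\{\zeta\in\Z_i:w_i(\zeta)=0\}.
\]

\begin{definition}
A certificate $(P,H)$ is \emph{regular} if every tuple of quadratic forms on the spaces
$S_i$, $i\in\M_P$, is the restriction of $P'+\Lambda H'$ for some $P'\in\PP$ and
$H'\in\HH$.
\end{definition}

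Regularity involves $P$ only through its kernels. A simple sufficient condition is
\begin{equation}\label{simple}
S_i\cap(F^c\times U_i^\perp)=\{0\}\qquad\text{for all }i\in\M_c\subset\M_P .
\end{equation}
Indeed, \eqref{simple} implies that each form on $S_i$ is the restriction of a form
$h_i(x)$ with $h_iF^c=0$. By (F1), $h=\bar h+\Lambda H'$ with $H'_iF^c=0$.

\begin{lemma}\label{lem:strict}
Let $(P,H)$ be a regular weak certificate at level $r_1$. For all but finitely many
$r<r_1$, there are $P^0\in\PP$ and $H^0$, both vanishing outside $\M_P$, such that
$P^0$ has a positive eigenvalue and
\[
(\G_r[P^0]+\Lambda H^0)_i\ \text{ is positive definite on }\Z_i,\qquad i\in\M_P .
\]
If the certificate is strong, one can take $H^0\in\HH$.
\end{lemma}

\begin{proof}
Consider pairs $(P',H')\in\PP\times\HH$ vanishing outside $\M_P$, and the linear map
that restricts $P'-t\,\G_0[P']+\Lambda H'$ to the spaces $S_i$, $i\in\M_P$. It is onto
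for $t=0$. Its minors are polynomials in $t$, so it is onto for all but finitely many
$t$. Take $t=1/r$ and rescale. For all but finitely many $r$, we obtain $(P',H')$ with
$\G_r[P']+\Lambda H'=|\zeta|^2$ on each $S_i$.

Let $H^1$ and $\eta$ be as in Lemma~\ref{lem:slack}, with $H^1$ set to zero outside
$\M_P$. By Finsler's lemma, $\eta w_i+\delta(\G_r[P']+\Lambda H')_i$ is positive
definite on $\Z_i$ for small $\delta>0$. Take $P^0=P+\delta P'$ and
$H^0=H^1+\delta H'$.
\end{proof}

\begin{theorem}\label{thm:regular}
\begin{enumerate}
\item[(a)] If there is a regular strong certificate at level $r_1$, then
$\liminf_{\e\to0}r_\e\ge r_1$. In particular, $r_\e\to r_*$ if $r_1=r_*$.
\item[(b)] Suppose there is a regular weak certificate at level $\bar r$ with
$\M_P=\M$. Then, for all but finitely many $r\in(r_*,\bar r)$,
\[
\lim_{\e\to0}\e^2P^\e=P^*\ne0 .
\]
Here $P^*$ is the greatest $\Pi\in\PP$ for which some $G$ satisfies
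\begin{equation}\label{cell}
(\G_r[\Pi]+\Lambda G)_i(\zeta)+2\ip{G_ix}{B_iv}+R_i(v)\ge0,
\qquad i\in\M,\ \zeta\in\Z_i,\ v\in U_i .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $r<r_1$ and $(P^0,H^0)$ as in Lemma~\ref{lem:strict}. The form
$\LL_r^\e[P^0+\e H^0]_i$ does not depend on $u''$. For small $\e$ and $i\in\M_P$, it is
positive on $\Z_i$. Lemma~\ref{lem:basic}(a) gives $r_\e\ge r$.

(b) By Theorem~\ref{thm:three}, $H^\e=\e^2P^\e$ is bounded. It satisfies
$\LL_r^\e[H^\e]\ge-\e^2f\ge-Kf^\e$. By \eqref{dec} and \eqref{key}, each of its limit
points satisfies \eqref{cell}.

Conversely, suppose the forms in \eqref{cell} are positive definite in $(\zeta,v)$.
Then \eqref{key} gives $\LL_r^\e[\Pi+\e G]+\e^2f\ge0$ for small $\e$, so
$\Pi+\e G\le\e^2P^\e$. A small positive multiple of the pair in Lemma~\ref{lem:strict}
is such a strict solution. By convexity, every solution of \eqref{cell} is a limit of
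strict ones. Thus each limit point of $\e^2P^\e$ dominates every solution, and it is
the greatest one. It is nonzero because $P^0$ has a positive eigenvalue.
\end{proof}

\section{The limit of the critical discount factor}\label{sec:generic}

Fix $\Lambda$, $\Gamma$, the spaces $U_i$ and the restrictions $B_i|_{U_i}$, all
arbitrary. By the \emph{drift} we mean the tuple $a=(a_i|_{\Z_i})$, and by the
\emph{noise} the tuple $\sigma=(\sigma_i^l|_{\Z_i})$. When $D=0$, these are just
$(A_i)$ and $(C_i^l)$, and all of $B$ is fixed. A property holds \emph{generically} if
it holds outside a semialgebraic set of lower dimension. It then holds on an open
dense set of full Lebesgue measure. Generic noise has exactly the prescribed kernels
$U_i$.

Let $F^c_0=\bigcap_{i\in\M_c}F_i$. The \emph{splitting condition} is:
\begin{equation}\label{S}\tag{S}
\text{in each class, either $F^c=\R^n$ or the spaces $F_i/F^c_0$ are linearly
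independent.}
\end{equation}
It holds if $B$ and $D$ are constant on classes, if all $U_i$ are zero, or if no class
has more than two states.

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item[(a)] If $k\le d$, then $\lim_{\e\to0}r_\e=r_*$ for generic drift and noise.
\item[(b)] If \eqref{S} holds, then $\lim_{\e\to0}r_\e=r_*$ for every noise and generic
drift.
\item[(c)] Without either assumption, for every noise and generic drift, $\e^2V_\e(r)$
has a positive finite limit for every $r\in(r_*,\bar r)$.
\end{enumerate}
\end{theorem}

We use the following facts from \cite{BCR}. Sets defined by first-order formulas over
$\R$ are semialgebraic. A nonempty semialgebraic set $T$ satisfies
$\dim(\overline T\setminus T)<\dim T$. A semialgebraic function is continuous outside a
set of lower dimension. If all fibers of a semialgebraic surjection have dimension $m$,
then the dimension of its domain exceeds that of its image by $m$.

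\subsection{No more inputs than Brownian motions}

We show that a strong certificate of maximal rank is generically regular. Its kernels
depend on the coefficients, so they must be counted among the unknowns.

Let $\KK=(\KK_c)$ be a family of subspaces with $F^c\subset\KK_c\subset\R^n$. Let
$\pi_c$ be the orthogonal projection onto $\KK_c^\perp$, and let $w^\KK$ be \eqref{w}
with $P_i=\pi_c$ on $\M_c$. If $P$ has kernels $\KK$, then $w$ and $w^\KK$ are
comparable.

Let $\DD_c=\DD_c(\KK,\sigma)$ be the set of tuples $(\ell_i)_{i\in\M_c}$ of linear forms
on the spaces $\Z_i$ with the following property. There exist $\kappa>0$,
$h_i\in F_i^\perp$ and $G\in\HH$ such that
\begin{equation}\label{dom}
\kappa\big(t^2+w_i^\KK(\zeta)\big)+2t\big(\ell_i(\zeta)+\ip{(\Lambda h)_i}{x}\big)
+(\Lambda G)_i(x)\ge0
\end{equation}
for all $t\in\R$, $i\in\M_c$ and $\zeta\in\Z_i$. This set is closed under sums, positive
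multiples and change of sign, so it is a linear space. It contains every tuple with
$\ell_i^2\le Kw_i^\KK$. It does not depend on the drift.

\begin{lemma}\label{lem:count}
Fix $r<r_*$. Among all strong certificates at levels above $r$, let $(P,H)$ have the
largest total rank of $P$, and let $\KK$ be the family of its kernels. Then, for every
class $c$,
\begin{enumerate}
\item[(i)] $(\ip{p}{a_i\,\cdot\,})_{i\in\M_c}\in\DD_c$ for every $p\in\KK_c^\perp$;
\item[(ii)] $\codim\DD_c\ge\dim(\KK_c/F^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $x_0$ with $P_ix_0=p$ on $\M_c$. For $\zeta=(x,u)$, put
$\zeta^0=((I-\pi_c)x,u)$. Evaluate \eqref{cert} at $t(x_0,0)+\zeta^0$. The result is
\[
K\big(t^2+w_i^\KK(\zeta^0)\big)
+2t\big(\ip{p}{a_i\zeta^0}+\ip{(\Lambda h)_i}{x}\big)+(\Lambda G)_i(x)\ge0,
\]
where $h_i=(I-\pi_c)H_ix_0$ and $G_i=(I-\pi_c)H_i(I-\pi_c)$. Since $H_iF_i=0$ and
$\pi_cF_i=0$, we have $h_i\perp F_i$ and $G_iF_i=0$. Since
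$|\zeta-\zeta^0|^2\le w_i^\KK(\zeta)$, we may replace $\zeta^0$ by $\zeta$ after
increasing $K$.

(ii) Let $r_1>r$ be the level of $(P,H)$, and pick $r_2\in(r,r_1)$.
Lemma~\ref{lem:slack} gives $H^1\in\HH$ and $\eta>0$ with
\begin{equation}\label{sl}
\G_{r_2}[P]+\Lambda H^1\ge\eta w^\KK .
\end{equation}
Choose $\mu$ with $2\mu+\gamma_{ii}-r_2\ge1$ for all $i$. Suppose (ii) fails. The space
$\KK_c\cap(F^c)^\perp$ has dimension $\dim(\KK_c/F^c)$. So it contains some $\rho\ne0$
for which the tuple $\ell_i(\zeta)=\ip{\rho}{a_i\zeta-\mu x}$ belongs to $\DD_c$.

Let $P'\in\PP$ equal $\rho\rho^\top$ on $\M_c$ and zero elsewhere. Then
$\G_{r_2}[P']_i\ge0$ for $i\notin\M_c$, and
\[
\G_{r_2}[P']_i(\zeta)\ge2\ip{\rho}{x}\ell_i(\zeta)+\ip{\rho}{x}^2,\qquad i\in\M_c .
\]
Use \eqref{dom} with $t=\ip{\rho}{x}/\kappa$. Put
$H'_i(x)=2\kappa^{-1}\ip{\rho}{x}\ip{h_i}{x}+G_i(x)$ on $\M_c$, and $H'_i=0$ elsewhere.
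Then $H'\in\HH$ and
\[
\G_{r_2}[\kappa^{-1}P']+\Lambda H'\ge-\kappa w^\KK .
\]
Multiply this by $\eta/\kappa$ and add \eqref{sl}. We obtain a strong certificate at
level $r_2$ whose first component $P+\eta\kappa^{-2}P'$ has larger rank. This is a
contradiction.
\end{proof}

\begin{lemma}\label{lem:genreg}
Let $k\le d$ and fix $\KK$. The noises $\sigma$ for which the regularity condition
fails for the kernels $\KK$ lie in a proper algebraic subset.
\end{lemma}

\begin{proof}
It suffices to treat one class with $\KK_c\ne\R^n$. Choose $0\ne p\in\KK_c^\perp$. The
space $F_i\times U_i^\perp$ has dimension $k_i\le k\le d$, and
\[
S_i\subset S_i'=\{\zeta\in\Z_i:\ip{p}{\sigma_i^l\zeta}=0,\ 1\le l\le k_i\}.
\]
On the Zariski open set where these $k_i$ forms are independent on
$F_i\times U_i^\perp$, the space $S_i'$ is a graph over $F_i^\perp\times\{0\}$ that
depends rationally on $\sigma$. It is therefore enough to find one $\sigma$ in this set
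for which the restriction of $P'+\Lambda H'$ to the spaces $S_i'$ is onto.

Choose $\sigma$ so that $S_i'=F_i^\perp\times\{0\}$. Tuples of forms on these spaces
are then identified with the elements of $\HH$ supported on the class. Let such a tuple
$Z$ be orthogonal to the range, for the inner product $\sum_i\nu_i\tr(Z_iH_i)$. Taking
$P'=0$ and $H'=Z$ gives
\[
0=\sum_{i,j}\nu_i\lambda_{ij}\tr(Z_iZ_j)
=-\frac12\sum_{i\ne j}\nu_i\lambda_{ij}\tr\big((Z_i-Z_j)^2\big).
\]
By irreducibility, $Z\in\PP$. Taking $P'=Z$ and $H'=0$ now gives $Z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(a)]
Fix the dimensions of the spaces $\KK_c$. Let $\mathcal B$ be the semialgebraic set of
triples $(\KK,\sigma,a)$ that satisfy (i) and (ii) of Lemma~\ref{lem:count} and violate
the regularity condition. The family $\KK$ ranges over a product of Grassmannians of
dimension
\[
g=\sum_c\dim\KK_c^\perp\cdot\dim(\KK_c/F^c).
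\]
For fixed $\KK$, the noise lies in a set of codimension at least one, by
Lemma~\ref{lem:genreg}. For fixed $(\KK,\sigma)$, condition (i) confines the drift to a
linear space of codimension $\sum_c\dim\KK_c^\perp\cdot\codim\DD_c$. By (ii), this is
at least $g$. Hence $\mathcal B$ has smaller dimension than the space of pairs
$(\sigma,a)$, and so does its projection to that space.

Take $(\sigma,a)$ outside the finitely many such projections. For each $r<r_*$, the
certificate of Lemma~\ref{lem:count} is regular. Theorem~\ref{thm:regular}(a) gives
$\liminf r_\e\ge r$, and Theorem~\ref{thm:three} gives the upper bound.
\end{proof}

\subsection{Arbitrary noise}

When the noise is degenerate, regular certificates need not exist. We instead construct
an exact obstruction for a nearby drift.

\begin{lemma}\label{lem:lift}
Let $F_i'\subset F_i$ be subspaces, and let $P\in\PP$ be nonzero and nonnegative. Write
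$P_i=p_i^\top p_i$, where $p_i$ has full row rank and is constant on classes. Suppose
that in every class contained in $\M_P$, and for all $\zeta_i=(x_i,u_i)\in\Z_i$,
\begin{equation}\label{profile}
\sum_i\nu_i\lambda_{ij}x_i\in F_j'\ \text{ for all }j
\quad\Longrightarrow\quad\sum_i\nu_i\,\G_r[P]_i(\zeta_i)\ge0 .
\end{equation}
Then there are matrices $L_i$ with $L_iF_i'=0$ such that
\begin{equation}\label{lin}
\G_r[P]_i(\zeta)+2\ip{p_ix}{(\Lambda L)_ix}\ge0,\qquad i\in\M,\ \zeta\in\Z_i .
\end{equation}
Moreover, put $H_i^\e(x)=|(p_i+\e L_i)x|^2$. For small $\e$ there is a drift
$a^\e=a+O(\e)$ for which $\LL_r^\e[H^\e]_i\ge0$ on $\Z_i$ for all $i$.
\end{lemma}

\begin{proof}
Outside $\M_P$, the matrices $p_i$ and $L_i$ have no rows, and both inequalities are
trivial. We therefore work in one class contained in $\M_P$.

\emph{Step 1.} Fix $y$. On the affine set $\{p_ix=y\}$, the form $\G_r[P]_i$ is convex,
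with quadratic part $w_i$. Minimize $\sum_i\nu_i\G_r[P]_i(\zeta_i)$ subject to
$p_ix_i=y$ for all $i$ and to the constraints in \eqref{profile}. This convex quadratic
program is feasible and bounded below by zero, so it has a minimizer. Its optimality
system is linear, with right side linear in $y$. We may thus choose the multipliers of
the constraints in \eqref{profile} in the form $2L_j^\top y\in(F_j')^\perp$.

The Lagrangian separates over $i$. The minimum $h_i(y)$ of the left side of
\eqref{lin} on $\{p_ix=y\}$ is therefore a finite quadratic form, and $\bar h\ge0$.
Solve $\Lambda m=\bar h-h$, and replace $L_i$ by $L_i+\frac12m_ip_i$. This gives
\eqref{lin}.

\emph{Step 2.} Define the linear maps
\[
b_i\zeta=p_ia_i\zeta+(\Lambda L)_ix,\qquad
o_i\zeta=\big((p_i\sigma_i^l\zeta)_l,\ (\sqrt{\gamma_{ij}}\,p_jx)_{j\ne i}\big).
\]
With $y=p_ix$, inequality \eqref{lin} reads
$2\ip{y}{b_i\zeta}+|o_i\zeta|^2\ge(r-\gamma_{ii})|y|^2$. Choose a minimizer $\zeta(y)$
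of the left side on $\{p_ix=y\}$ that is linear in $y$, and put
$\Psi_iy=o_i\zeta(y)$. The first-order condition gives a matrix $\Xi_i$ with
\begin{equation}\label{adj}
b_i\zeta+\Psi_i^\top o_i\zeta=\Xi_ip_ix\qquad\text{for all }\zeta\in\Z_i .
\end{equation}
The value of the minimum then gives
\begin{equation}\label{growth}
2\ip{y}{\Xi_iy}-|\Psi_iy|^2\ge(r-\gamma_{ii})|y|^2 .
\end{equation}

\emph{Step 3.} Put $p_i^\e=p_i+\e L_i$. Define $b_i^\e$ and $o_i^\e$ as above, with
$(p^\e,a^\e)$ in place of $(p,a)$. Since $p_i^\e$ has a bounded right inverse, we can
choose $a^\e=a+O(\e)$ so that \eqref{adj} holds for $b_i^\e$, $o_i^\e$ and $p_i^\e$,
with the same $\Psi_i$ and $\Xi_i$.

Let $y=p_i^\e x$. Convexity of the squared norm gives
$\e^{-1}(\Lambda H^\e)_i(x)\ge2\ip{y}{(\Lambda L)_ix}$. Hence, for the drift $a^\e$,
\begin{align*}
\LL_r^\e[H^\e]_i(\zeta)
&\ge2\ip{y}{b_i^\e\zeta}+|o_i^\e\zeta|^2+(\gamma_{ii}-r)|y|^2\\
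&=2\ip{y}{\Xi_iy}-|\Psi_iy|^2+(\gamma_{ii}-r)|y|^2+|o_i^\e\zeta-\Psi_iy|^2 .
\end{align*}
This is nonnegative by \eqref{growth}.
\end{proof}

Under \eqref{S}, we obtain a reduced model with one regime per class. It is the
averaged model in which the commonly actuated part of the state is an additional,
regime-dependent control.

\begin{proposition}\label{prop:split}
Assume \eqref{S}. Then $r\le r_*$ if and only if some nonzero $P\in\PP$ with $P\ge0$
satisfies
\begin{equation}\label{reduced}
\sum_{i\in\M_c}\nu_i\,\G_r[P]_i(x+z_i,u_i)\ge0
\qquad\text{for all }c,\ x,\ u_i\text{ and }z_i\in F_0^c .
\end{equation}
Such a $P$ satisfies \eqref{profile} with $F_i'=F_i$. If the spaces $F_i$ are linearly
independent within each class, then $r_*=\bar r$.
\end{proposition}

\begin{proof}
For $H\in\HH$ and $z\in F_0^c$, we have $(\Lambda H)_i(x+z)=(\Lambda H)_i(x)$. Averaging
a strong certificate thus gives \eqref{reduced}.

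Conversely, assume \eqref{reduced}, and take a class in $\M_P$, so that $F^c\ne\R^n$.
Suppose the vectors $\sum_i\nu_i\lambda_{ij}x_i$ lie in $F_j$. Their sum over $j$ is
zero, so by \eqref{S} they all lie in $F_0^c$. By uniqueness of the invariant law, the
$x_i$ agree modulo $F_0^c$. Hence \eqref{profile} holds, and \eqref{lin} is a strong
certificate with $H_i(x)=2\ip{p_ix}{L_ix}$.

If the $F_i$ are independent, then in each class either $F_0^c=0$ or there is only one
regime. So \eqref{reduced} is the condition for an obstruction of the averaged system.
\end{proof}

\begin{lemma}\label{lem:sa}
Let $g:(0,1)\times\R^N\to[-\infty,\infty]$ be semialgebraic. For generic $\theta$, the
limit of $g(\e,\theta')$ as $(\e,\theta')\to(0,\theta)$ exists.
\end{lemma}

\begin{proof}
After composing with $t/(1+|t|)$, we may assume that $g$ is bounded. Its set of
discontinuities has dimension at most $N$, so the closure of that set meets
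$\{\e=0\}$ in dimension less than $N$. At every other point $(0,\theta)$, the function
is continuous on small half-balls, and its cluster set is an interval. The cluster sets
lie in the frontier of the graph of $g$, which has dimension at most $N$. So for
generic $\theta$ the interval is a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b) and (c)]
(b) By Lemma~\ref{lem:basic}(b), the function $(\e,a)\mapsto r_\e(a)$ is semialgebraic.
Let $a$ be generic as in Lemma~\ref{lem:sa}. By Theorem~\ref{thm:three}, we may assume
that $r_*(a)$ is finite. Proposition~\ref{prop:split} allows us to apply
Lemma~\ref{lem:lift} at level $r_*(a)$ with $F_i'=F_i$. Then $H^\e\in\HH$, so $H^\e$ is
an obstruction for the drift $a^\e$. Therefore
\[
\lim_{\e\to0}r_\e(a)=\lim_{\e\to0}r_\e(a^\e)\ge r_*(a).
\]
The reverse inequality is in Theorem~\ref{thm:three}.

(c) We may assume that $\bar r$ is finite. A weak certificate at level $\bar r$
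satisfies \eqref{profile} with $F_i'=0$. Take $H^\e$ and $a^\e$ from
Lemma~\ref{lem:lift}. For $r<\bar r$ and the drift $a^\e$,
\[
\LL_r^\e[H^\e]_i(x,u)\ge(\bar r-r)|p_i^\e x|^2+2\e\ip{p_i^\e x}{L_iB_iu''}
\ge-K\e^2|u|^2 .
\]
By \eqref{ito}, $\e^2V_\e(r;a^\e)\ge1/K$.

The function $\e^2V_\e(r;a)$ is semialgebraic by Lemma~\ref{lem:basic}. Apply
Lemma~\ref{lem:sa} with $\theta=(a,r)$. For generic $a$, only finitely many $r$ are
exceptional. Hence $\liminf\e^2V_\e(r;a)>0$ for all but finitely many $r<\bar r$. As
$V_\e$ is nonincreasing in $r$, this holds for all $r<\bar r$. For $r>r_*$, the function
$\e\mapsto\e^2V_\e(r;a)$ is semialgebraic and bounded near zero, so it has a limit.
\end{proof}

We return to the mean-field problem. Superscripts $1$ and $2$ refer to $\Sigma^1$ and
$\Sigma^2$.

\begin{corollary}\label{cor:mf}
For arbitrary coefficients in \eqref{mf}, the pair $(P^\e,\widetilde P^\e)$ exists and
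stays bounded as $\e\to0$ if and only if $r>\max(\bar r^1,\bar r^2)$. It then converges
at rate $O(\e)$ to the Riccati solution of the averaged cascade. The optimal cost is
finite for small $\e$ whenever $r>\max(r_*^1,r_*^2)$.

Let $D=0$, and fix $B$ and the chain. The critical discount factor of \eqref{mf}
converges to $\max(r_*^1,r_*^2)$ in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{S} holds, $C$ and $\widehat C$ are arbitrary, and $(A,\widehat A)$ is
generic;
\item[(b)] $k=1$, there is one class, $\widehat C$ is arbitrary, and
$(A,\widehat A,C)$ is generic.
\end{enumerate}
\end{corollary}

\begin{proof}
The average of $\Sigma^{12}$ is again a cascade. By the argument of
Proposition~\ref{prop:mf}, its critical discount factor is $\max(\bar r^1,\bar r^2)$.
The critical discount factor of \eqref{mf} is $\max(r_\e^1,r_\e^2)$. The first
assertions thus follow from Theorem~\ref{thm:three}, and (a) follows from
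Theorem~\ref{thm:generic}(b).

In case (b), Theorem~\ref{thm:generic}(a) applies to $\Sigma^1$. If $B\ne0$, the average
of $\Sigma^2$ is generically controllable, so $\bar r^2=r_*^2=\lim r^2_\e=-\infty$. If
$B=0$, then $\Sigma^2$ satisfies \eqref{S}.
\end{proof}

\section{Effective diffusions for exceptional coefficients}\label{sec:diff}

In this section there is one class, $\Gamma=0$, $C=D=0$, and $B_i=0$ for $i\ne1$. Thus
$r_*=\bar r$ by Proposition~\ref{prop:split}. Put $N_i=A_i-\bar A$. We call the system
\emph{graded} if $\R^n=E_0\oplus\dots\oplus E_m$, with $E_{m+1}=0$, and
\[
\bar AE_s\subset E_s,\qquad N_iE_s\subset E_{s+1},\qquad
F_1=\bigoplus_s(F_1\cap E_s).
\]
Let $\chi$ solve $\Lambda\chi=-N$ with $\chi_1=0$. Define the \emph{effective diffusion}
\begin{equation}\label{eff}
dY=\Big[\Big(\bar A+\sum_i\nu_i\chi_iN_i\Big)Y+\nu_1B_1u\Big]dt
+\sum_{i\ne j}\sqrt{\nu_i\lambda_{ij}}\,(\chi_j-\chi_i)Y\,dW^{ij}.
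\end{equation}
It is a system \eqref{sys} with one regime. Let $\LL_r^\diamond$ be its operator and
$r_\diamond$ its critical discount factor.

\begin{theorem}\label{thm:diffusion}
For a graded system, $\limsup_{\e\to0}r_\e\le r_\diamond$. Suppose moreover that
\eqref{eff} has an obstruction $P$ at level $r_\diamond$ such that
\begin{equation}\label{effreg}
\sum_{i\ne j}\nu_i\lambda_{ij}P\big((\chi_j-\chi_i)z\big)>0
\qquad\text{for all }0\ne z\in F_1 .
\end{equation}
Then $\lim_{\e\to0}r_\e=r_\diamond$.
\end{theorem}

\begin{proof}
Multiply the $E_s$-component of the state by $\e^{-s/2}$. This preserves $F_1$ and turns
$A_i$ into $\bar A+\e^{-1/2}N_i$. After a linear change of the control, $B_1$ is
unchanged. Neither operation affects $r_\e$, so we work with the new system.

Given a symmetric matrix $\Pi$ and a gain $\Theta$, put
\[
H_i^1(x)=2\ip{\Pi x}{\chi_ix},\qquad
g_i(x)=2\ip{H_i^1x}{N_ix}+2\ip{\Pi x}{B_i\Theta x}.
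\]
Solve $\Lambda H^2=\bar g-g$ with $H_1^2=0$, and let $H^\e=\Pi+\sqrt\e H^1+\e H^2$. The
terms of order $\e^{-1/2}$ in $\LL_r^\e[H^\e]$ cancel. By invariance of $\nu$,
\[
2\sum_i\nu_i\ip{\Pi\chi_ix}{N_ix}
=\sum_{i\ne j}\nu_i\lambda_{ij}\Pi\big((\chi_j-\chi_i)x\big).
\]
It follows that
\begin{equation}\label{ptf}
\LL_r^\e[H^\e]_i(x,\Theta x)=\LL_r^\diamond[\Pi](x,\Theta x)+O(\sqrt\e)|x|^2 .
\end{equation}
For $r>r_\diamond$, take $\Pi>0$ and $\Theta$ from Lemma~\ref{lem:basic}(b). Then
\eqref{ptf} shows that the system is $r$-stabilizable for small $\e$.

Condition \eqref{effreg} is \eqref{simple} for the one-regime system \eqref{eff}. For
all but finitely many $r<r_\diamond$, Lemma~\ref{lem:strict} gives a matrix $\Pi$ with a
positive eigenvalue, with $\Pi B_1=0$, and with $\LL_r^\diamond[\Pi](x,0)$ positive
definite. Take $\Theta=0$. Since $H_1^\e=\Pi$, we have $H_i^\e B_i=0$ for all $i$. So
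\eqref{ptf} gives $\LL_r^\e[H^\e]\ge0$ for small $\e$, and Lemma~\ref{lem:basic}(a)
applies.
\end{proof}

A convenient special case is $N_i=\sum_l\xi_i^lN^l$, where the functions $\xi^l$ are
orthonormal in $L^2(\nu)$ and $\Lambda\xi^l=-2\xi^l$. Then $\chi_i=(N_i-N_1)/2$, and
\eqref{eff} has the same operator as
\begin{equation}\label{strat}
dY=\Big[\Big(\bar A+\frac12\sum_l(N^l)^2\Big)Y+\nu_1B_1u\Big]dt+\sum_lN^lY\,dW^l .
\end{equation}

\begin{corollary}\label{cor:universal}
Let $(\mathsf A,\mathsf b)$ be a controllable single-input pair in $\R^q$, and let
$\mathsf d\in\R^q$. Take five regimes with $\lambda_{ij}=2/5$ for $i\ne j$, and
orthonormal functions $\xi^1,\dots,\xi^4$ of mean zero. Consider the system, with
$y_1,y_2\in\R^q$ and scalar $v_1,v_2,v_3$,
\begin{align*}
\dot y_1&=\mathsf Ay_1+\mathsf bv_1+\xi_\alpha^1\mathsf dv_2,&
\dot v_1&=1_{\{\alpha=1\}}u_1,\qquad\dot v_2=1_{\{\alpha=1\}}u_2,\\
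\dot y_2&=\mathsf Ay_2+\xi_\alpha^2\mathsf dv_1
+(\xi_\alpha^3\mathsf b+\xi_\alpha^4\mathsf d)v_3,&
\dot v_3&=2\xi_\alpha^3v_2+1_{\{\alpha=1\}}u_3 .
\end{align*}
Its critical discount factor converges, as $\e\to0$, to that of
\begin{equation}\label{target}
dY=(\mathsf AY+\mathsf bv)\,dt+\mathsf dv\,dW .
\end{equation}
\end{corollary}

\begin{proof}
The system is graded, with $v_2$ in $E_0$, with $(y_1,v_1,v_3)$ in $E_1$, and with $y_2$
in $E_2$. In \eqref{strat}, the unactuated coordinates satisfy
\begin{align*}
dy_1&=(\mathsf Ay_1+\mathsf bv_1)dt+\mathsf dv_2\,dW^1,\\
dy_2&=(\mathsf Ay_2+\mathsf bv_2)dt+\mathsf dv_1\,dW^2
+v_3(\mathsf b\,dW^3+\mathsf d\,dW^4).
\end{align*}
An obstruction is a form in $(y_1,y_2)$ alone. Evaluate its inequality once at
$(y_1,v_1)=(y,v)$ and once at $(y_2,v_2)=(y,v)$, with all other variables zero, and add.
This shows that the sum of its diagonal blocks is an obstruction for \eqref{target}.
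Conversely, an obstruction $\mathsf P$ for \eqref{target} gives the obstruction
$\diag(\mathsf P,\mathsf P)$. So $r_\diamond$ is the critical discount factor of
\eqref{target}.

If $r_\diamond=-\infty$, the upper bound of Theorem~\ref{thm:diffusion} suffices.
Otherwise take $\mathsf P$ at level $r_\diamond$. Condition \eqref{effreg} holds as soon
as $\mathsf P\mathsf d\ne0$. Suppose $\mathsf P\mathsf d=0$. Then the obstruction
inequality is affine in $v$, so $\mathsf P\mathsf b=0$. For $y\in\ker\mathsf P$ the
nonnegative form vanishes at $(y,0)$, which gives $\mathsf P\mathsf Ay=0$. Thus
$\ker\mathsf P$ is $\mathsf A$-invariant and contains $\mathsf b$. By controllability
$\mathsf P=0$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{An actuator that switches on and off.}
Take one class, $\Gamma=0$, $n=2$, $k=d=1$ and $D=0$. Let $B_i=(1,0)^\top$ on a nonempty
set $O\subset\M$, and $B_i=0$ elsewhere. The matrices $A_i$ and $C_i$ are arbitrary,
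except that $C_i^{21}\ne0$. Up to scale, the only candidate is $P(x)=x_2^2$, and
\[
\G_r[P]_i=(s_i-r)x_2^2+2g_ix_1x_2+q_ix_1^2,
\]
where $s=2A^{22}+(C^{22})^2$, $g=A^{21}+C^{21}C^{22}$ and $q=(C^{21})^2$. All the spaces
$S_i$ are zero, so $r_\e\to r_*$ by Theorem~\ref{thm:regular}.

For $i\in O$, let $\mu_{ij}$ be the stationary probability that the present regime is
$j$ and the most recently visited regime of $O$ is $i$. Write
$\mu_i(g)=\sum_j\mu_{ij}g_j$. Then
\begin{equation}\label{formula}
\bar r=\bar s-\frac{\bar g^{\,2}}{\bar q},\qquad
r_*=\bar s-\sum_{i\in O}\frac{\mu_i(g)^2}{\mu_i(q)} .
\end{equation}
The first formula is immediate. For the second, stationarity gives
$\mu_i(\Lambda h)=0$ whenever $h$ vanishes on $O$. By a dimension count, every function
annihilated by all the $\mu_i$ is such a $\Lambda h$. A corrector in $\HH$ therefore
replaces $(g,q)$ by an arbitrary pair $(\tilde g,\tilde q)$ with the same
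$\mu_i$-integrals. For $\tilde q\ge0$, the best level is
$\bar s-\sum_j\nu_j\tilde g_j^2/\tilde q_j$, with $0/0=0$. Since $\nu=\sum_i\mu_i$, the
Cauchy--Schwarz inequality bounds this by the stated value. Equality holds when
$\tilde g$ and $\tilde q$ vanish outside $O$.

If $O$ has at least two elements, then $r_*<\bar r$ unless the ratios
$\mu_i(g)/\mu_i(q)$ coincide. So averaging fails on an open dense set of $(A,C)$.
Table~\ref{tab} takes three regimes on a cycle with unit rates, $O=\{1,2\}$, $s=2$,
$q=1$ and $g=(1,-1,1)$. Reversing the cycle leaves the averaged problem unchanged but
changes the true limit.

\begin{table}[htbp]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{ccc}
\hline
Fast chain & $\bar r$ & $\lim_{\e\to0} r_\e$\\
\hline
$1\to2\to3\to1$ & $17/9$ & $5/3$\\
$1\to3\to2\to1$ & $17/9$ & $1$\\
\hline
\end{tabular}
\caption{Averaged and true limits of the critical discount factor.}\label{tab}
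\end{table}

\paragraph{The cost between the thresholds.}
Take two regimes with $\lambda_{12}=\lambda_{21}=1$, let $\xi=(1,-1)$ and $R=1$, and
consider
\[
dX_1=u\,dt,\qquad dX_2=(aX_2+\xi_\alpha X_1)\,dt+X_1\,dW .
\]
By \eqref{formula}, $\bar r=2a$ and $r_*=2a-1$. Let $\delta=2a-r\in(0,1)$. Since all
$S_i$ are zero, Theorem~\ref{thm:regular}(b) applies with no exceptional level. By
symmetry and convexity, we may take $\Pi(x)=px_2^2$ and
$G_i(x)=hx_1^2+2m\xi_ix_1x_2$ in \eqref{cell}. The inequality becomes
\[
h^2\le p,\qquad m^2\le p\delta,\qquad
|p-2m-hm|\le\sqrt{(p-h^2)(p\delta-m^2)} .
\]
By Cauchy--Schwarz, $p\le2\sqrt{p\delta}+p\sqrt\delta$, and equality is attained with
$h=\sqrt p$ and $m=\sqrt{p\delta}$. Hence
\[
\lim_{\e\to0}\e^2P_i^\e(x)=\frac{4\delta}{(1-\sqrt\delta)^2}\,x_2^2 .
\]

\paragraph{A limit that is neither $\bar r$ nor $r_*$.}
With the same chain and constants $a<b$, consider
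\[
\dot X_1=1_{\{\alpha=1\}}u,\qquad \dot X_2=aX_2+\xi_\alpha X_1,\qquad
\dot X_3=bX_3+\xi_\alpha X_2 .
\]
Here $r_*=\bar r=2b$. The system is graded, and \eqref{strat} gives
\[
dY_2=aY_2\,dt+Y_1\,dW,\qquad dY_3=(bY_3+\tfrac12Y_1)\,dt+Y_2\,dW .
\]
By the symmetry $y_2\mapsto-y_2$, it suffices to consider obstructions
$py_2^2+qy_3^2$. Above the level $2a$, they have $p,q>0$, and the condition is
$r-2a\le q/p\le4(2b-r)$. Condition \eqref{effreg} holds because $p>0$. Therefore
\[
\lim_{\e\to0}r_\e=\frac{2a+8b}{5}<2b .
\]
This system satisfies \eqref{S} and has one input. So genericity cannot be removed from
Theorem~\ref{thm:generic}(a) or (b).

\section{Concluding remarks}\label{sec:end}

This paper has examined the two-time-scale reduction proposed in \cite{DLLX}, with
positive definite weights and no stability assumption. The conclusions are as follows.
\begin{itemize}
\item The averaged problem gives exactly the range of discount factors in which the
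cost stays bounded.
\item Under the hypotheses of Theorem~\ref{thm:generic}(a) or (b), the limiting range
in which the cost is finite is determined by $r_*$, and it can be strictly larger.
\item For exceptional coefficients, the vanishing fluctuations of the chain can survive
in the limit as Brownian noise.
\end{itemize}

Some questions remain open. When $k>d$ and \eqref{S} fails, we have
$\limsup r_\e\le r_*$, but we have proved equality only in the presence of regular
certificates. The exceptional coefficients are not classified beyond the graded systems
of Section~\ref{sec:diff}. Indefinite weights and transient fast states are also left
untreated.

\end{document}
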